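\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\hp}{\widehat{\mathbf{p}}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\simplex}{\Delta^{\cD}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\poi}{\mathrm{poi}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\otilde}{\widetilde{O}}

\title{On the Optimal Sample Complexity of\\ Universal Symmetric Property Estimation}
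\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many samples a plug-in estimator needs in order to compete with the best estimator of every symmetric property of a distribution. From $\otilde(n^{7/6})$ samples our algorithm produces one distribution, and any symmetric property that can be estimated to accuracy $\epsilon$ from $n$ samples is estimated to accuracy $2\epsilon$ by its value at this distribution. The property need not be additive or continuous, and $\epsilon$ is unrestricted. With $n^{7/6+\gamma}$ samples, for any constant $\gamma>0$, the algorithm runs in polynomial time. The analyses of profile maximum likelihood in \cite{HS21,CJSS22} give the exponent $3/2$. We show that $7/6$ is optimal, even among algorithms that may evaluate the property at $\exp(n^{1/3-o(1)})$ adaptively chosen distributions. If the output must be accurate for all such properties simultaneously, the optimal exponent is $4/3$.
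\end{abstract}

\section{Introduction}

A property $f$ of discrete distributions is \emph{symmetric} if relabeling the domain does not change it. Shannon and R\'enyi entropy, support coverage, and the distance to any class of distributions closed under relabeling are examples. A \emph{universal plug-in estimator} turns independent samples from an unknown distribution $\bp$ into a distribution $\hp$ without being told $f$, and then reports $f(\hp)$.

Acharya, Das, Orlitsky and Suresh \cite{ADOS17} proved that the profile maximum likelihood (PML) distribution \cite{OSVZ04} competes with every estimator of every symmetric property. If some estimator has accuracy $\epsilon$ and failure probability $\delta$ on $m$ samples, then the PML plug-in has accuracy $2\epsilon$ and failure probability at most $\delta\exp(3\sqrt m)$. Han and Shiragur \cite{HS21} obtained the bound $\delta^{1-c}\exp(O(m^{1/3+c}))$ for any constant $c>0$. Charikar, Jiang, Shiragur and Sidford \cite{CJSS22}, building on \cite{CSS19,ACSS21,ACSS20}, achieved the same bound in polynomial time. They showed that a weaker notion of approximate PML is enough, and they gave a rounding procedure that attains it.

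These theorems make PML sample optimal for several classical properties at accuracies above $m^{-1/3}$, because those properties have very well concentrated estimators. They also say something about an arbitrary symmetric property. If it can be estimated from $n$ samples with failure probability $1/3$, then a median of independent estimates has $\delta=\exp(-\Omega(m/n))$. Hence $m=O(n^2)$ samples suffice for the plug-in by \cite{ADOS17}, and $m=n^{3/2+\gamma}$ suffice by \cite{HS21,CJSS22}.

Some loss is necessary. Han \cite{Han21} showed, under a mild condition on $\hp$, that below accuracy $m^{-1/3}$ a plug-in estimator loses a logarithmic factor in sample size on some Lipschitz property. This identifies where universality begins to have a cost, and it is the limit that \cite{CJSS22} reach. It does not identify the size of the cost, which these results place between $\log n$ and about $\sqrt n$. We therefore study the following question.
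\begin{center}
\emph{How many samples does a universal estimator need to match\\ every estimator that uses $n$ samples?}
\end{center}
We show that the answer is $n^{7/6}$ up to logarithmic factors, and that a polynomial time algorithm comes arbitrarily close to this exponent. The lower bound holds for every algorithm that treats the property as a black box and makes a moderate number of calls to it.

As in \cite{CJSS22}, the first step is to ask less of $\hp$. We do not require that $\hp$ have high likelihood, or that samples from it resemble samples from $\bp$. At $n^{7/6}$ samples the latter is impossible. We require only that the profile of $n$ samples from $\hp$ have nearly the right law \emph{after averaging over the randomness of $\hp$}.

The gain from averaging can be seen as follows. At the resolution of $n$ samples, the probabilities of $\bp$ occupy $O(n^{1/3})$ intervals. Given about $Tn$ samples, we can estimate the normalized moments of the probabilities in each interval with error about $T^{-1/2}$. If these errors have mean zero, then their first-order effect on the averaged law vanishes. Each interval then contributes about $T^{-2}$ to the squared Hellinger distance, and $T\approx n^{1/6}$ is enough.

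There are two obstacles. First, unbiased moment estimates need not be the moments of any distribution, and rounding a fractional solution can introduce too much bias. We show that an actual vector of probabilities matches the estimates with error about $1/T$, far below their noise level (Section~\ref{sec:project}). Second, we need the law of the profile to be Lipschitz in these moments, in Hellinger distance and for any number of symbols. We prove this with an orthogonal expansion and van der Waerden's inequality for permanents.

\paragraph{Organization:} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:results} contains the theorems and a discussion of earlier work. Section~\ref{sec:moments} relates profiles to local moments, Section~\ref{sec:algorithm} gives the algorithm and analyzes its steps, and Section~\ref{sec:main} assembles them. The remaining proofs, including the lower bounds, are in the appendices.

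\subsection{Preliminaries}\label{sec:prelim}

\paragraph{General notation:} The domain $\cD$ is a known finite set of arbitrary size $N$, and $\simplex$ is the set of distributions on it. Logarithms are natural, and $\otilde(\cdot)$ hides powers of $\log n$ only. We write $\poi(\mu,j)=e^{-\mu}\mu^j/j!$. Running times count arithmetic operations and evaluations of elementary functions. Distributions are output as lists of their nonzero entries.

\paragraph{Distances:} $\TV$ is total variation distance, and $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. We use the standard facts that $\TV\le H$, that $H^2\le\min(2,\chi^2)$, and that $H$ is a metric. Both $\TV$ and $H^2$ are jointly convex, are subadditive over product measures, and do not increase under randomized maps.

\paragraph{Profiles:} The \emph{profile} of a sample is the multiset of its nonzero counts. We write $\bbP_n(\bp)$ for the law of the profile of $n$ independent samples from $\bp$. For a nonnegative vector $\mu$, we write $\cQ(\mu)$ for the law of the profile when the counts are independent $\Poi(\mu_x)$ variables. The \emph{number of occupied intervals} is
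\[
W(\bp,n)=\big|\{\lceil\sqrt{n\bp_x}\,\rceil : x\in\cD\}\big|.
\]
If $W(\bp,n)=W\ge2$, there are distinct symbols with $n\bp_x>j^2$ for $j=0,\dots,W-2$. Thus $(W-2)^3\le 3n$, and for $n\ge3$,
\begin{equation}\label{eq:W}
W(\bp,n)\le\min(N,3n^{1/3}).
\end{equation}

\paragraph{Estimable properties:} Let $\cF_n$ be the set of pairs $(f,\epsilon)$, with $f:\simplex\to\R$ symmetric and $\epsilon>0$, for which some estimator $\widehat f$ on $n$ samples satisfies
\[
\Pr\big(|\widehat f-f(\bp)|\ge\epsilon\big)\le 1/3\qquad\text{for all }\bp\in\simplex.
\]
The estimator may be randomized, may depend on $f$ and $\epsilon$, and may take any amount of time.

\section{Results}\label{sec:results}

We first state what we need from $\hp$ and why it suffices (Theorem~\ref{thm:stat}). We then state that it can be computed (Theorem~\ref{thm:alg}).

\begin{defn}
A random distribution $\hp\in\simplex$ is a \emph{weak $(n,\beta)$-surrogate} for $\bp$ if
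\[
\TV\big(\E\,\bbP_n(\hp),\,\bbP_n(\bp)\big)\le\beta .
\]
It is a \emph{strong $(n,\beta)$-surrogate} if $\E\,\TV(\bbP_n(\hp),\bbP_n(\bp))\le\beta$.
\end{defn}

\begin{theorem}[Competitiveness of a surrogate]\label{thm:stat}
Let $n\ge3$ and $t=\lceil18\log n\rceil$. If $\hp$ is a weak $(tn,\beta)$-surrogate for $\bp$, then for each $(f,\epsilon)\in\cF_n$,
\[
\Pr\big(|f(\hp)-f(\bp)|\ge2\epsilon\big)\le2\beta+2/n .
\]
If $\hp$ is a strong $(tn,\beta)$-surrogate, then with probability at least $1-3\beta$ the bound $|f(\hp)-f(\bp)|<2\epsilon$ holds for all $(f,\epsilon)\in\cF_n$ simultaneously.
\end{theorem}

The short proof is in Appendix~\ref{app:stat}. Most of the paper is devoted to the next theorem. Its parameter $L$ trades samples against time.

\begin{theorem}[Computation of a surrogate]\label{thm:alg}
Let $n$ be sufficiently large, let $L\ge\log^3n$, and let $T$ be an integer with $L^{10}\le T\le n$. Algorithm~\ref{alg:main} takes $8nT$ samples from $\bp$, runs in time $n^{O(\log n/\log L)}$, and returns $\hp\in\simplex$ with the following guarantees.
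\begin{enumerate}
\item If $T\ge L^{10}\sqrt{W(\bp,n)}$, then $\hp$ is a weak $(n,O(1/L))$-surrogate for $\bp$.
\item If $T\ge L^{10}\,W(\bp,n)$, then $\hp$ is a strong $(n,O(1/L))$-surrogate for $\bp$.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

\paragraph{Applications:} Together these give the universal estimator.

\begin{theorem}[Universal plug-in estimator]\label{thm:universal}
Let $\kappa=\min(N,n^{1/3})$ and fix $\gamma\in(0,1]$. There is an algorithm that takes
\[
O\big(n^{1+\gamma}\sqrt\kappa\big)\le O\big(n^{7/6+\gamma}\big)
\]
samples from $\bp$, runs in time $n^{O(1/\gamma)}$, and returns $\hp$ such that, for every $\bp\in\simplex$ and every $(f,\epsilon)\in\cF_n$,
\[
\Pr\big(|f(\hp)-f(\bp)|\ge2\epsilon\big)=O(n^{-\gamma/20}).
\]
In time $n^{O(\log n)}$, $\otilde(n\sqrt\kappa)$ samples suffice, with failure probability $O(\log^{-3}n)$. If $\sqrt\kappa$ is replaced by $\kappa$ in either sample bound, the guarantee holds for all $(f,\epsilon)\in\cF_n$ simultaneously.
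\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:alg} at length $n'=tn$, with $L=n^{\gamma/20}$ or $L=\log^3n'$. Put $W'=\min(N,3n'^{1/3})$, and take $T=\lceil L^{10}\sqrt{W'}\rceil$, or $T=\lceil L^{10}W'\rceil$ for the simultaneous statement. Then $T\le n'$ for large $n$. The claims follow from \eqref{eq:W} and Theorem~\ref{thm:stat}.
\end{proof}

For example, suppose a property can be estimated to accuracy $\epsilon$ from $O(\epsilon^{-2})$ samples. On $m$ samples, the reduction in the introduction guarantees plug-in error $m^{-1/3+o(1)}$, while Theorem~\ref{thm:universal} gives $\otilde(m^{-3/7})$. Theorem~\ref{thm:alg} also gives an instance-dependent guarantee, since the overhead at $\bp$ is only $\otilde(\sqrt{W(\bp,tn)})$. Finally, the proofs apply unchanged to properties with values in any metric space, such as the sorted vector of probabilities under any metric.

\paragraph{Tightness of our result:} Both sample bounds are optimal up to logarithmic factors, for every sufficiently large domain. The first remains optimal for a much larger class than plug-in estimators. A \emph{black-box estimator} receives samples from $\bp$, evaluates $f$ at distributions of its choice, adaptively, and outputs a number. Its running time is unrestricted. A plug-in estimator is a black-box estimator with one evaluation.

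\begin{theorem}[Lower bounds]\label{thm:lower}
There is a constant $c>0$ such that the following hold whenever $\kappa'=\min(N,(n/\log n)^{1/3})$ is sufficiently large.
\begin{enumerate}
\item For every black-box estimator with at most $cn\sqrt{\kappa'}$ samples and at most $e^{c\kappa'}$ evaluations, there are $\bp$ and $f$ with $(f,1/10)\in\cF_n$ on which its error is at least $1$ with probability at least $0.4$.
\item For every estimator $\hp$ with at most $cn\kappa'$ samples there is a $\bp$ such that, with probability at least $0.9$, some $f$ with $(f,1/10)\in\cF_n$ has $|f(\hp)-f(\bp)|=1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $N\ge n^{1/3}$, the two thresholds are thus $n^{7/6}$ and $n^{4/3}$ up to logarithmic factors. Part~1 also rules out bias corrections, such as the jackknife, that combine polynomially many values of $f$.

\paragraph{Comparison to earlier universal estimators:} The analyses in \cite{ADOS17,HS21,CJSS22} take a union bound over profiles or over a net of distributions, and they pay the logarithm of its size in the number of samples. Our analysis pays the square root of the number of occupied intervals. These intervals are also measured at the resolution of the $n$ samples we compete with, which is coarser than the resolution of our own data.

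The outline of our algorithm comes from local moment matching, due to Han, Jiao and Weissman \cite{HJW18}. One sample places the symbols in intervals, and a second gives unbiased moment estimates in each interval. Their method fits a measure by linear programming and then discretizes it. We fit a vector with exactly one entry per symbol, on intervals of the coarser scale. The guarantees of \cite{HJW18} concern sorted $\ell_1$ distance and particular additive properties.

\paragraph{Other related work:} Optimal estimators that depend on the property are known for broad classes of additive properties \cite{VV11,HO19,PW19}. Hao and Orlitsky \cite{HO20} give a competitive guarantee for PML in terms of profile entropy. P.~Valiant \cite{Val11} showed, using a theorem of Roos \cite{Roo99}, that moments of small probabilities govern the law of the profile, and Lemma~\ref{lem:lightcont} follows his argument. The expansion of a randomly permuted sample around an i.i.d.\ sample, which begins our proof of Lemma~\ref{lem:cont}, is used by Roos \cite{Roo15} and by Han and Niles-Weed \cite{HN24}; see also \cite{LH25}. Here we need a bound between two permuted samples that vanishes when their moments agree. Dynamic programming over power sums appears in \cite{DP15}.

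A weak surrogate is related to the bootstrap with a smaller resample size \cite{BGZ97}. The saving of a square root of the dimension, when only an averaged law has to be right, also underlies sample amplification \cite{AGSV20}. The exponent $7/6$ appears in a lower bound for competitive closeness testing \cite{ADJ12}, and our hard instances borrow its idea of randomly perturbing about $n^{1/3}$ well separated probabilities.

\paragraph{Limitations of our work:} We have not optimized the logarithmic factors, and the exponent of the running time grows as $\gamma$ shrinks, so the algorithm is not meant to be practical. The property must be estimable on the whole simplex, which excludes promise problems. For the classical properties at moderate accuracy, PML loses only a constant factor and has a much smaller failure probability \cite{CJSS22}. Our theorems do not replace those results.

\section{Profiles and local moments}\label{sec:moments}

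From here through Appendix~\ref{app:steps}, except in Appendix~\ref{app:stat}, the parameters $n,L,T$ are as in Theorem~\ref{thm:alg}. Put
\[
r=\Big\lceil\frac{20\log n}{\log L}\Big\rceil,\qquad \sigma(c)=\frac{\min(c,\sqrt c)}{L}.
\]
For large $n$ we have $r\le L$ and $(3/L)^r\le n^{-10}$.

\paragraph{Notation:} Fix a center $c\ge1/L$, write $\sigma=\sigma(c)$, and fix an integer $\rho$ with $1\le\rho\le n^3$. For $u\in[-3/L,3/L]^\rho$, draw independent counts $\Poi(c+\sigma u_x)$ for $x=1,\dots,\rho$ and permute them uniformly at random. Let $S_u$ be the law of the result. Define
\[
M_j(u)=\rho^{-1/2}\sum_{x=1}^\rho u_x^j,\qquad M(u)=(M_1(u),\dots,M_r(u)).
\]

\begin{lemma}[Continuity in Hellinger distance]\label{lem:cont}
For all $u,v\in[-3/L,3/L]^\rho$,
\[
H^2(S_u,S_v)\le6r\,\|M(u)-M(v)\|_2^2+n^{-9}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:cont}. Hellinger distance matters here because the errors of different intervals must add in squares. The smallest probabilities will form a single group, for which a cruder bound is enough.

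\begin{lemma}[\cite{Roo99}; see also \cite{Val11}]\label{lem:roos}
Let $X_x$ be finitely many independent random vectors in $\R^r$. Suppose $X_x$ is the $j$th unit vector with probability $\pi_{xj}$ and is zero otherwise. If $a_j=\sum_x\pi_{xj}>0$ for all $j$, then the law of $\sum_xX_x$ is within total variation distance $8.8\sum_ja_j^{-1}\sum_x\pi_{xj}^2$ of $\bigotimes_j\Poi(a_j)$.
\end{lemma}

For $G\subseteq\cD$ let $\Lambda_G=\{\mu\in[0,2/L]^G:\|\mu\|_1\le2n\}$. For $\mu\in\Lambda_G$, let $a(\mu)\in\R^r$ have entries $a_j(\mu)=\sum_x\poi(\mu_x,j)$. Square roots of vectors are taken entrywise.

\begin{lemma}\label{lem:lightcont}
For $\mu,\mu'\in\Lambda_G$ we have $\TV(\cQ(\mu),\cQ(\mu'))\le\|\sqrt{a(\mu)}-\sqrt{a(\mu')}\|_2+O(1/L)$.
\end{lemma}

\begin{proof}
Under $\mu$, some count exceeds $r$ with probability at most $\sum_x\mu_x^{r+1}\le2n^{-9}$. Otherwise the profile is determined by the numbers of symbols with counts $1,\dots,r$. By Lemma~\ref{lem:roos}, the law of these numbers is within $8.8\sum_{j\ge1}(2/L)^j$ of $\bigotimes_j\Poi(a_j(\mu))$; this is trivial if $\mu=0$. The same holds for $\mu'$. Two Poisson products with mean vectors $a,a'$ have $H^2=2-2\exp(-\|\sqrt a-\sqrt{a'}\|_2^2/2)\le\|\sqrt a-\sqrt{a'}\|_2^2$.
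\end{proof}

We also need the standard unbiased estimator of a polynomial. For $g(z)=\sum_kg_kz^k$, define $\widehat g(y)=\sum_kg_k\,y(y-1)\cdots(y-k+1)/T^k$.

\begin{lemma}[Charlier expansion]\label{lem:charlier}
If $Y\sim\Poi(T\mu)$, then $\widehat g(Y)=g(\mu)+g'(\mu)(Y/T-\mu)+R$, where
\[
\E R=0,\qquad \E R^2=\sum_{k\ge2}\frac{g^{(k)}(\mu)^2}{k!}\Big(\frac\mu T\Big)^k .
\]
\end{lemma}

\begin{proof}
Let $C_k$ be the estimator of $(z-\mu)^k$, so that $\widehat g(Y)=\sum_kg^{(k)}(\mu)C_k/k!$ with $C_0=1$ and $C_1=Y/T-\mu$. The generating function $C(\theta)=\sum_kC_k\theta^k/k!=e^{-\theta\mu}(1+\theta/T)^Y$ satisfies $\E\,C(\theta)C(\theta')=\exp(\mu\theta\theta'/T)$. Hence the $C_k$ are orthogonal, and $\E C_k^2=k!(\mu/T)^k$.
\end{proof}

\section{The universal algorithm}\label{sec:algorithm}

Let $\lambda=2n\bp$. Define a grid by $c_1=1/L$ and $c_{i+1}=c_i+\sigma_i/L$, where $\sigma_i=\sigma(c_i)$. Both minimizations below are carried out to additive accuracy $n^{-3}$.

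\begin{algorithm}[H]
\caption{$\mathrm{Surrogate}(n,L,T)$}\label{alg:main}
\begin{algorithmic}[1]
\State Take two samples of independent $\Poi(2nT)$ sizes, with count vectors $Y'$ and $Y$.\label{line:sample}
\State Let $G_0=\{x\in\cD:Y'_x/T<c_1\}$ and $G_i=\{x\in\cD:c_i\le Y'_x/T<c_{i+1}\}$ for $i\ge1$.\label{line:group}
\State Let $\widehat a_j=\sum_{x\in G_0}\binom{Y_x}{j}T^{-j}(1-1/T)^{Y_x-j}$ for $j=1,\dots,r$.
\State Choose $\hl_{G_0}\in\Lambda_{G_0}$ to minimize $\|\sqrt{a(\hl_{G_0})}-\sqrt{\widehat a}\|_2$.\label{line:light}
\For{each $i\ge1$ with $G_i\neq\emptyset$}
\State Let $\hM_j=|G_i|^{-1/2}\sum_{x\in G_i}\widehat{g_j}(Y_x)$ for $j=1,\dots,r$, where $g_j(z)=((z-c_i)/\sigma_i)^j$.
\State Choose $\hu\in[-3/L,3/L]^{G_i}$ to minimize $\|M(\hu)-\hM\|_2$.\label{line:heavy}
\State Set $\hl_x=c_i+\sigma_i\hu_x$ for $x\in G_i$.
\EndFor
\State Return $\hp=\hl/\|\hl\|_1$, or a point mass if $\hl=0$.
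\end{algorithmic}
\end{algorithm}

If Line~\ref{line:sample} asks for more than $8nT$ samples, we return a point mass. This has probability at most $e^{-nT}$, so in the statistical analysis we may ignore it and treat all $Y_x,Y'_x$ as independent $\Poi(T\lambda_x)$ variables.

We analyze the remaining lines in turn. The first two lemmas are proved in Appendix~\ref{app:steps}.

\begin{lemma}[Grouping]\label{lem:group}
With probability at least $1-1/n$, Line~\ref{line:group} produces groups such that:
\begin{itemize}
\item $\lambda_x\le2/L$ for $x\in G_0$, and $|\lambda_x-c_i|\le2\sigma_i/L$ for $x\in G_i$ and $i\ge1$;
\item $|G_i|\le n^3$ for $i\ge1$, and only $O(L^3W(\bp,n))$ groups are nonempty.
\end{itemize}
\end{lemma}

\begin{lemma}[Running time]\label{lem:time}
Algorithm~\ref{alg:main} can be implemented in time $n^{O(r)}$.
\end{lemma}

For the rest of this section, fix $Y'$ for which the conclusions of Lemma~\ref{lem:group} hold. Expectations are over $Y$.

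\begin{lemma}[Guarantee of Line~\ref{line:light}]\label{lem:light}
$\E\,\TV(\cQ(\hl_{G_0}),\cQ(\lambda_{G_0}))=O(1/L)$.
\end{lemma}

\begin{proof}
Write $a=a(\lambda_{G_0})$, and view $Y$ as a sum of $T$ independent Poisson count vectors of mean $\lambda$. In each one, the number of symbols of $G_0$ with count $j$ has mean $a_j$ and variance at most $a_j$. The conditional expectation, given $Y$, of the average of these $T$ numbers is $\widehat a_j$. Hence $\E(\widehat a_j-a_j)^2\le a_j/T$, and so $\E\|\sqrt{\widehat a}-\sqrt a\|_2^2\le r/T$. Since $\lambda_{G_0}\in\Lambda_{G_0}$,
\[
\Big\|\sqrt{a(\hl_{G_0})}-\sqrt a\Big\|_2\le2\|\sqrt{\widehat a}-\sqrt a\|_2+n^{-3}.
\]
Now apply Lemma~\ref{lem:lightcont} and $\sqrt{r/T}\le1/L$.
\end{proof}

The next lemma is the source of the exponent $7/6$.

\begin{lemma}[Guarantee of Line~\ref{line:heavy}]\label{lem:heavy}
Let $G_i$ be a nonempty group with $i\ge1$, and let $u_x=(\lambda_x-c_i)/\sigma_i$ for $x\in G_i$. Then
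\[
H^2(\E\,S_{\hu},S_u)=O(L^{12}/T^2)\qquad\text{and}\qquad\E\,H^2(S_{\hu},S_u)=O(L^5/T).
\]
\end{lemma}

\subsection{Matching moments below the noise level}\label{sec:project}

The minimizer $\hu$ is a nonlinear function of the data, so we do not compute its bias directly. We compare it with an auxiliary vector $v$ that is nearly unbiased for $u$ and whose moments nearly equal $\hM$.

The empirical vector $u+\xi$, where $\xi$ is the sampling noise, is unbiased and has the right moments to first order. Its second-order error involves $\|\xi\|_2^2$, which grows with the size of the group. However, the first-order terms depend on only $r$ linear functionals of $\xi$. Projecting $\xi$ onto those $r$ directions preserves them and makes the second-order error small. The projection depends on the unknown $u$, and it is used only in the analysis.

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
Write $c=c_i$, $\sigma=\sigma_i$, $\rho=|G_i|$ and $s=2L^3/T$. Then $s\ge1/n$ and $8rs\le1$. By Lemma~\ref{lem:group}, $|u_x|\le2/L$ and $c/2\le\lambda_x\le2c$. The variables $\xi_x=(Y_x/T-\lambda_x)/\sigma$ are independent and centered. Since $c\ge1/L$, their variances and fourth cumulants satisfy
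\begin{equation}\label{eq:noise}
\frac{\lambda_x}{T\sigma^2}\le s,\qquad\frac{\lambda_x}{T^3\sigma^4}\le\frac{s^2}{T\lambda_x}\le s^2 .
\end{equation}

\emph{Step 1: linearizing the estimates.} Let $b_j=\rho^{-1/2}(ju_x^{j-1})_{x\in G_i}$ be the gradient of $M_j$ at $u$. It has $\|b_j\|_2\le1$. Lemma~\ref{lem:charlier} and independence give
\begin{equation}\label{eq:linear}
\hM_j=M_j(u)+\langle b_j,\xi\rangle+R_j,\qquad
\E R_j^2\le\max_x\sum_{k=2}^j\binom jk^2u_x^{2(j-k)}\,k!\,s^k\le64s^2 .
\end{equation}
For the last inequality, $\binom jk|u_x|^{j-k}\le2^k(|u_x|+1/2)^j\le2^k$, and consecutive terms of $\sum_{k=2}^rk!(4s)^k$ have ratio at most $1/2$.

Thus $\E\|\hM-M(u)\|_2^2=O(rs)$. As $u$ is feasible in Line~\ref{line:heavy}, we have $\|M(\hu)-M(u)\|_2\le2\|\hM-M(u)\|_2+n^{-3}$. Lemma~\ref{lem:cont} gives $\E H^2(S_{\hu},S_u)=O(r^2s)=O(L^5/T)$, which is the second claim.

\emph{Step 2: the auxiliary vector.} Let $h$ be the orthogonal projection of $\xi$ onto the span of $b_1,\dots,b_r$. Then $\langle b_j,h\rangle=\langle b_j,\xi\rangle$ for $j\le r$. By \eqref{eq:noise}, every unit vector $w$ has $\E\langle w,\xi\rangle^2\le s$ and $\E\langle w,\xi\rangle^4\le4s^2$. Expanding $h$ in an orthonormal basis of the span, we get
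\begin{equation}\label{eq:h}
\E h=0,\qquad\E\|h\|_2^2\le rs,\qquad\E\|h\|_2^4\le4r^2s^2 .
\end{equation}
Set $h'=h$ if $\|h\|_2\le1/L$, and $h'=0$ otherwise. Then $v=u+h'$ lies in $[-3/L,3/L]^\rho$, and
\[
|M_j(v)-M_j(u)-\langle b_j,h\rangle|\le L\|h\|_2^2 .
\]
If $\|h\|_2\le1/L$, this follows from Taylor's theorem, because the second derivative of $z^j$ is at most $2$ in absolute value on $[-3/L,3/L]$. Otherwise the left side equals $|\langle b_j,h\rangle|\le\|h\|_2\le L\|h\|_2^2$. With \eqref{eq:linear} and \eqref{eq:h} we obtain
\[
\E\|\hM-M(v)\|_2^2\le r\,(128s^2+8L^2r^2s^2)=O(L^5s^2).
\]
Since $v$ is feasible, $\|M(\hu)-M(v)\|_2\le2\|\hM-M(v)\|_2+n^{-3}$. By convexity and Lemma~\ref{lem:cont},
\begin{equation}\label{eq:uv}
H^2(\E S_{\hu},\E S_v)\le\E H^2(S_{\hu},S_v)=O(L^6s^2).
\end{equation}

\emph{Step 3: averaging.} Let $h''$ be an independent copy of $h'$, and put $Z=\sum_x\sigma^2h'_xh''_x/\lambda_x$. The identity
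\begin{equation}\label{eq:poisson}
\sum_{y\ge0}\frac{\poi(\mu',y)\,\poi(\mu'',y)}{\poi(\mu,y)}=\exp\Big(\frac{(\mu'-\mu)(\mu''-\mu)}{\mu}\Big)
\end{equation}
shows that
\[
\chi^2\Big(\E\bigotimes_x\Poi(\lambda_x+\sigma h'_x)\,\Big\|\,\bigotimes_x\Poi(\lambda_x)\Big)=\E e^Z-1 .
\]
Since $\sigma^2\le\lambda_x$, we have $|Z|\le\|h'\|_2\|h''\|_2\le1$. Therefore
\[
\E e^Z-1\le\E Z+\E Z^2\le\|\E h'\|_2^2+(\E\|h\|_2^2)^2 .
\]
Also $\|\E h'\|_2=\|\E(h-h')\|_2\le L\,\E\|h\|_2^2\le Lrs$. Permuting the counts does not increase $H^2$, so $H^2(\E S_v,S_u)=O(L^4s^2)$. Combining this with \eqref{eq:uv} gives $H^2(\E S_{\hu},S_u)=O(L^6s^2)=O(L^{12}/T^2)$.
\end{proof}

\section{Proof of Main Result (Theorem~\ref{thm:alg})}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The running time is given by Lemma~\ref{lem:time}. Write $W=W(\bp,n)$, and condition on a value of $Y'$ that satisfies Lemma~\ref{lem:group}. By convexity it suffices to prove both guarantees under this conditioning, at an additional cost of $1/n+e^{-nT}=O(1/L)$.

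For each nonempty group $G_i$ with $i\ge1$, let $S_i$ and $\widehat S_i$ be the laws $S_u$ and $S_{\hu}$ of Lemma~\ref{lem:heavy}. A profile is the union of the profiles of the groups. Hence $\cQ(\lambda)$ and $\cQ(\hl)$ are the images, under the same map, of
\[
\cQ(\lambda_{G_0})\otimes\bigotimes_iS_i\qquad\text{and}\qquad\cQ(\hl_{G_0})\otimes\bigotimes_i\widehat S_i .
\]
The factors of the second product depend on disjoint sets of coordinates of $Y$. They are therefore independent, and the expectation of the product is the product of their expectations. Lemmas~\ref{lem:group}, \ref{lem:light} and~\ref{lem:heavy} give
\begin{align*}
\TV(\E\cQ(\hl),\cQ(\lambda))&\le O(1/L)+\Big(\sum_iH^2(\E\widehat S_i,S_i)\Big)^{1/2}
=O\Big(\frac1L+\sqrt{\frac{L^{15}W}{T^2}}\Big),\\
\E\,\TV(\cQ(\hl),\cQ(\lambda))&\le O(1/L)+\Big(\sum_i\E H^2(\widehat S_i,S_i)\Big)^{1/2}
=O\Big(\frac1L+\sqrt{\frac{L^{8}W}{T}}\Big).
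\end{align*}
The first bound is $O(1/L)$ if $T\ge L^{10}\sqrt W$, and the second is $O(1/L)$ if $T\ge L^{10}W$.

It remains to pass to samples of fixed size. Consider the randomized map that takes a profile, keeps a uniformly random subset of $n$ of its observations, and returns their profile. If there are fewer than $n$ observations, it returns $\perp$. This map sends $\cQ(\mu)$ to
\[
(1-\alpha(\mu))\,\bbP_n(\mu/\|\mu\|_1)+\alpha(\mu)\,\delta_\perp,\qquad\alpha(\mu)=\Pr(\Poi(\|\mu\|_1)<n),
\]
where the first term is absent if $\mu=0$. As $\|\lambda\|_1=2n$, we have $\alpha(\lambda)\le e^{-n/4}$. Put $\beta=\TV(\E\cQ(\hl),\cQ(\lambda))$. Then $\E\alpha(\hl)\le\alpha(\lambda)+\beta$, so
\[
\TV(\E\,\bbP_n(\hp),\bbP_n(\bp))\le\E\alpha(\hl)+\beta+\alpha(\lambda)\le2\beta+2e^{-n/4}.
\]
This proves part~1. Applying the same inequality to each fixed value of $\hl$ and then taking expectations proves part~2.
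\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

Fix $\bp$ and $(f,\epsilon)\in\cF_n$, with estimator $\widehat f$. We define a randomized test on profiles of length $tn$. It draws a uniformly random sequence in $\cD^{tn}$ with the given profile, cuts it into $t$ blocks of length $n$, and applies $\widehat f$ to each block. It accepts if more than half of the estimates are at distance less than $\epsilon$ from $f(\bp)$.

If the profile has law $\bbP_{tn}(\bq)$, then the sequence is distributed as an i.i.d.\ sample from a uniformly random relabeling of $\bq$. Condition on the relabeling. Since $f$ is symmetric, the $t$ estimates are independent, and each is at distance less than $\epsilon$ from $f(\bq)$ with probability at least $2/3$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-t/18}\le1/n$. So the test rejects with probability at most $1/n$ when $\bq=\bp$. It rejects with probability at least $1-1/n$ when $|f(\bq)-f(\bp)|\ge2\epsilon$.

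For a weak surrogate, applying the test to $\E\,\bbP_{tn}(\hp)$ gives
\[
(1-1/n)\Pr\big(|f(\hp)-f(\bp)|\ge2\epsilon\big)\le1/n+\beta ,
\]
which proves the first claim. For the second, if $|f(\hp)-f(\bp)|\ge2\epsilon$ for any pair in $\cF_n$, then the test for that pair shows that $\TV(\bbP_{tn}(\hp),\bbP_{tn}(\bp))\ge1-2/n\ge1/3$. Markov's inequality finishes the proof.\qed

\section{Proof of Lemma~\ref{lem:cont}}\label{app:cont}

For complex $z$ let $P_z(y)=\poi(c+\sigma z,y)$, and put
\[
Q=\frac1\rho\sum_{x=1}^\rho P_{u_x},\qquad\psi_z=\frac{P_z}{Q}-1,\qquad D=\sum_{j\ge1}|M_j(u)-M_j(v)| .
\]
Let $F_u$ and $F_v$ be the densities of $S_u$ and $S_v$ with respect to $Q^{\otimes\rho}$. Norms without a subscript are $L^2$ norms under the appropriate power of $Q$. We first bound $\|F_u-F_v\|$, and then show that $F_u$ is rarely small.

\begin{lemma}\label{lem:L2}
If $D\le1$, then $\|F_u-F_v\|\le D$.
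\end{lemma}

\begin{proof}
Each $\psi_z$ has mean zero under $Q$. Convexity gives $1/Q\le\rho^{-1}\sum_x1/P_{u_x}$. The identity \eqref{eq:poisson} holds for complex $\mu',\mu''$, so
\[
1+\|\psi_z\|^2\le\max_x\exp\Big(\frac{\sigma^2|z-u_x|^2}{c+\sigma u_x}\Big).
\]
The map $z\mapsto\psi_z$ is thus locally bounded in $L^2(Q)$. It is entire at each $y$, so it is entire as an $L^2(Q)$-valued map. For $|z|\le1$ the exponent is at most $2/L^2$, because $\sigma^2\le c/L^2$ and $\sigma\le c/L$. Hence $\|\psi_z\|\le2/L$ on the closed unit disc.

Let $\odot$ be the symmetrized tensor product of symmetric functions, that is, the tensor product averaged over all orderings of its arguments. It is commutative and associative, and $\|\varphi\odot\varphi'\|\le\|\varphi\|\,\|\varphi'\|$. For $w\in\{u,v\}$ define
\[
e_l(w)=\sum_{|I|=l}\ \bigodot_{x\in I}\psi_{w_x},\qquad\pi_k(w)=\sum_x\psi_{w_x}^{\otimes k},
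\]
where $I$ ranges over subsets of $\{1,\dots,\rho\}$. The density $F_w(y)$ is the average of $\prod_x(1+\psi_{w_x}(y_x))$ over all reorderings of $w$. Expanding the product gives
\[
F_w(y)=\sum_{l=0}^\rho\binom\rho l^{-1}\sum_{|J|=l}e_l(w)(y_J).
\]
The terms for different sets $J$ are orthogonal, since $e_l(w)$ has mean zero in each argument. Therefore
\begin{equation}\label{eq:parseval}
\|F_u-F_v\|^2=\sum_{l=1}^\rho\binom\rho l^{-1}\|e_l(u)-e_l(v)\|^2 .
\end{equation}

By the choice of $Q$ we have $\pi_1(u)=0$, and clearly $\|\pi_k(u)\|\le\rho(2/L)^k$. By Cauchy's estimate, every Taylor coefficient of $z\mapsto\psi_z^{\otimes k}$ at $0$ has norm at most $(2/L)^k$. The constant coefficient cancels in $\pi_k(u)-\pi_k(v)$, so
\[
\|\pi_k(u)-\pi_k(v)\|\le(2/L)^k\sqrt\rho\,D .
\]

Fix $1\le l\le\rho$. Set $\tau=(L/4)\sqrt{l/\rho}$ and $\theta=2\tau/L=\frac12\sqrt{l/\rho}\le\frac12$. Consider formal sums $X=\sum_kX_k$, where $X_k$ is a symmetric function of $k$ arguments. Those with $\|X\|_\tau:=\sum_k\tau^k\|X_k\|<\infty$ form a commutative Banach algebra under $\odot$. In this algebra,
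\[
\sum_ke_k(w)=\bigodot_x(1+\psi_{w_x})=\exp(X^w),\qquad X^w=\sum_{k\ge1}\frac{(-1)^{k-1}}{k}\pi_k(w).
\]
The bounds above give
\[
\|X^u\|_\tau\le\rho\sum_{k\ge2}\frac{\theta^k}{k}\le\rho\theta^2=\frac l4,\qquad
\|X^u-X^v\|_\tau\le2\theta\sqrt\rho\,D=\sqrt l\,D .
\]
Consequently $\|\exp(X^u)-\exp(X^v)\|_\tau\le\sqrt l\,D\,e^{l/4+\sqrt l}\le De^{2l}$. Taking the component of degree $l$,
\[
\|e_l(u)-e_l(v)\|\le De^{2l}\tau^{-l}\le D\,(30/L)^l(\rho/l)^{l/2}.
\]
Since $\binom\rho l\ge(\rho/l)^l$, equation \eqref{eq:parseval} gives $\|F_u-F_v\|^2\le D^2\sum_{l\ge1}(30/L)^{2l}\le D^2$.
\end{proof}

\begin{lemma}\label{lem:density}
If $y\sim Q^{\otimes\rho}$, then $\Pr(F_u(y)<1/2)\le n^{-10}$.
\end{lemma}

\begin{proof}
Every doubly stochastic $\rho\times\rho$ matrix has permanent at least $\rho!/\rho^\rho$ \cite{Ego81,Fal81}. We use a standard consequence: if $A$ is a positive matrix and $B$ is a positive doubly stochastic matrix, then
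\begin{equation}\label{eq:vdw}
\log\frac{\per(A)}{\rho!}\ge-\sum_{x,k}B_{xk}\log\frac{\rho B_{xk}}{A_{xk}} .
\end{equation}
Indeed, scaling a row or column of $A$ changes both sides by the same amount, and such scalings make any positive matrix doubly stochastic \cite{Sin64}. For doubly stochastic $A$, the left side is at least $-\rho\log\rho$. The right side is at most $-\rho\log\rho$, because relative entropy is nonnegative.

Let $\mathcal Y$ be the set of nonnegative integers within $\max(1,\sqrt c)\log^2n$ of $c$. By Poisson tail bounds, each $P_{u_x}$, and hence $Q$, gives its complement probability $e^{-\Omega(\log^2n)}$. For $j\in\mathcal Y$ and real $|z|\le3/L$,
\[
|\partial_z\log P_z(j)|=\frac{\sigma\,|j-c-\sigma z|}{c+\sigma z}\le\frac{4\log^2n}{L}\le\frac4{\log n},
\]
where we used $\sigma\max(1,\sqrt c)=c/L$. Thus the values $P_{u_x}(j)$ for different $x$ are within a factor $\exp(24/(L\log n))$ of each other. For large $n$ it follows that $|\psi_{u_x}|\le1/L$ on $\mathcal Y$.

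Put $A_{xk}=1+\psi_{u_x}(y_k)$ and $d_x=\rho^{-1}\sum_k\psi_{u_x}(y_k)$, so that $F_u(y)=\per(A)/\rho!$. The function $\psi_{u_x}\mathbf 1_{\mathcal Y}$ has mean $P_{u_x}(\mathcal Y)-Q(\mathcal Y)$, which is $e^{-\Omega(\log^2n)}$ in absolute value. Apply Hoeffding's inequality to this function, and take a union bound using $\rho\le n^3$. Except with probability $e^{-\Omega(\log^2n)}\le n^{-10}$, all $y_k$ lie in $\mathcal Y$ and
\[
|d_x|\le\frac{2\log n}{L\sqrt\rho}\qquad\text{for all }x .
\]
Assume this event. Every column of $A$ sums to $\rho$, and $\sum_xd_x=0$. Therefore $B_{xk}=(A_{xk}-d_x)/\rho$ is positive and doubly stochastic. Using $b\log(b/a)\le(b-a)^2/a+(b-a)$ in \eqref{eq:vdw},
\[
\log F_u(y)\ge-\sum_{x,k}\frac{d_x^2}{\rho A_{xk}}\ge-2\sum_xd_x^2\ge-\frac{8\log^2n}{L^2}\ge-\log2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
Where $F_u\ge1/2$ we have $(\sqrt{F_u}-\sqrt{F_v})^2\le2(F_u-F_v)^2$. Elsewhere we use the bound $(\sqrt{F_u}-\sqrt{F_v})^2\le|F_u-F_v|$. If $D\le1$, the two lemmas and Cauchy--Schwarz give
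\[
H^2(S_u,S_v)\le2D^2+Dn^{-5}\le3D^2+n^{-10}.
\]
The final bound also holds if $D>1$, since $H^2\le2$. To conclude, note that
\[
D\le\sqrt r\,\|M(u)-M(v)\|_2+2\sqrt\rho\sum_{j>r}(3/L)^j\le\sqrt r\,\|M(u)-M(v)\|_2+n^{-5}.\qedhere
\]
\end{proof}

\section{Grouping and running time}\label{app:steps}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
At most $4nL$ symbols have $\lambda_x\ge1/(2L)$. For each of them $\sigma(\lambda_x)^2/\lambda_x\ge1/(2L^3)$, and the Chernoff bound gives
\[
\Pr\Big(|Y'_x/T-\lambda_x|>\frac{\sigma(\lambda_x)}{2L}\Big)\le2\exp\Big(-\frac{T\sigma(\lambda_x)^2}{12L^2\lambda_x}\Big)\le2\exp\Big(-\frac{T}{24L^5}\Big).
\]
For any other symbol let $\theta_x=L\lambda_x<1/2$. Then
\[
\Pr(x\notin G_0)\le(\theta_xe^{1-\theta_x})^{T/L}\le e\,\theta_x\,(0.83)^{T/L-1},
\]
and $\sum_x\theta_x\le2nL$. So with probability at least $1-1/n$, none of these events occurs. Assume this.

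Every $x\in G_0$ then has $\lambda_x\le2/L$. A symbol $x\in G_i$ with $i\ge1$ has $\lambda_x\ge1/(2L)$, so $|G_i|\le4nL\le n^3$. It also has $|\lambda_x-c_i|\le\sigma_i/L+\sigma(\lambda_x)/(2L)$. This forces $\lambda_x\le2c_i$, hence $\sigma(\lambda_x)\le2\sigma_i$ and $|\lambda_x-c_i|\le2\sigma_i/L$.

There are $O(L^2\log L)$ grid points with $c_i\le1$. If $c_i>1$, then $\sqrt{c_{i+1}}-\sqrt{c_i}\ge1/(3L^2)$, and each $x\in G_i$ satisfies $|\sqrt{c_i}-\sqrt{2n\bp_x}|\le1$. So each value of $\lceil\sqrt{n\bp_x}\,\rceil$ accounts for $O(L^2)$ such groups.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Everything except the two minimizations takes polynomial time. For those we use the following observation. Suppose we have a list of $n^{O(1)}$ vectors in $[-1,1]^{k}$, where $k\le r+1$, whose entries are multiples of $n^{-20}$. Let $\rho\le n^{O(1)}$. There are only $n^{O(r)}$ possible sums of $\rho$ members of the list, with repetition allowed. By adding one summand at a time, we can enumerate these sums, each with one representation, in time $n^{O(r)}$.

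In Line~\ref{line:heavy} we have $\rho=|G_i|\le8nT$. For each multiple $z$ of $n^{-20}$ in $[-3/L,3/L]$, put $(z,z^2,\dots,z^r)$ on the list, with entries rounded to multiples of $n^{-20}$. Rounding a feasible vector toward zero onto this grid, and then rounding its powers, changes the objective by $O(\sqrt{r\rho}\,n^{-20})$. The best enumerated sum therefore gives a minimizer to accuracy $n^{-3}$.

In Line~\ref{line:light} the set $G_0$ can be very large, so we first reduce the number of nonzero entries. Given $\mu\in\Lambda_{G_0}$, repeatedly replace two nonzero entries below $n^{-10}$ by their sum and a zero. The result lies in $\Lambda_{G_0}$ and has at most $3n^{11}$ nonzero entries. All entries involved are at most $2n^{-10}$, and their total is preserved. As $|\poi(z,j)-z\mathbf 1_{j=1}|\le z^2$ for $j\ge1$ and $0\le z\le1$, each $a_j(\mu)$ changes by $O(n^{-9})$.

Now take $\rho=\min(|G_0|,3n^{11})$. List the rounded vectors $(z,\poi(z,1),\dots,\poi(z,r))$ for multiples $z$ of $n^{-20}$ in $[0,2/L]$, and keep the sums whose first entry is at most $2n$. Rounding $\mu$ down and rounding the list changes each $a_j$ by a further $O(n^{-9})$. Since $\|\sqrt a-\sqrt{a'}\|_2^2\le\|a-a'\|_1$, the best sum gives a minimizer to accuracy $O(\sqrt{rn^{-9}})\le n^{-3}$.
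\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct properties that vanish outside a small neighborhood of a hidden distribution. An estimator that is told the center can estimate the distance to it. A black-box estimator must first find the neighborhood, which takes more samples.

Let $A$ be a large absolute constant. Choose an even integer $K=\Theta(\kappa')$ with $K\le N$ and $AK^3\log n\le n$, and put $g=1/(20K^2)$. Given $m\ge n$, let $\zeta=1/(10\sqrt{mK})$, so that $\zeta\le g$. Define $q^0\in\R^{K+1}$ by
\[
q^0_i=\frac1K+\frac{K+1-2i}{4K^2}\quad(1\le i\le K),\qquad q^0_{K+1}=0 .
\]
For $z\in\{\pm1\}^{K/2}$, obtain $q^z$ from $q^0$ by adding $\zeta z_i$ to coordinate $2i-1$ and subtracting it from coordinate $2i$, for each $i$. These are probability vectors, and we also view them as distributions on $K$ fixed symbols of $\cD$. Each $q^z$ is decreasing, with consecutive gaps at least $8g$.

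For an ordered tuple $I$ of $K$ distinct symbols, let $\bp_I\in\R^{K+1}$ list their probabilities, followed by the total probability of all other symbols. Let $\bp^*$ be this vector for the $K$ most probable symbols in decreasing order. For $z$ as above and a unit vector $w\in\R^{K+1}$, define
\[
y_1(b)=\frac{\|b-q^z\|_\infty}{g},\qquad
y_2(b)=\frac{n\sqrt K}{A}\,\|b-q^z\|_2^2,\qquad
y_3(b)=\sqrt{\frac{nK}{A}}\,|\langle w,b-q^z\rangle| ,
\]
\[
\Gamma(b)=1-\min\big(1,\max\{y_1(b),y_2(b),y_3(b)\}\big),\qquad f_{z,w}(\bp)=\Gamma(\bp^*).
\]
The property $f_{z,w}$ is symmetric, and $f_{z,w}(q^z)=1$.

\begin{lemma}\label{lem:easy}
If $A$ is large enough, then $(f_{z,w},1/10)\in\cF_n$ for all $z$ and $w$.
\end{lemma}

\begin{proof}
Write $q=q^z$ and $n'=\lfloor n/2\rfloor$. We first estimate $\Gamma(b)$ from $n'$ samples of a distribution $b$ on $K+1$ labeled symbols. Represent the samples by standard basis vectors $X_1,\dots,X_{n'}$, with average $\widetilde b$. By Bernstein's inequality, with probability at least $0.99$ every coordinate satisfies
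\begin{equation}\label{eq:bern}
|\widetilde b_i-b_i|\le O\Big(\sqrt{\frac{b_i\log n}{n}}+\frac{\log n}{n}\Big)\le0.01\,(g+|b_i-q_i|).
\end{equation}
The second step uses $b_i\le2/K+|b_i-q_i|$, the AM--GM inequality, and $n\ge AK^3\log n$.

Use the estimates $\widehat y_1=y_1(\widetilde b)$, $\widehat y_3=y_3(\widetilde b)$ and $\widehat y_2=n\sqrt K\,U/A$, where
\[
U=\frac1{n'(n'-1)}\sum_{k\ne l}\langle X_k-q,X_l-q\rangle .
\]
By \eqref{eq:bern}, $|\widehat y_1-y_1|\le0.01(1+y_1)$. If $y_1>2$, then $\Gamma(b)$ and its estimate are both zero. Otherwise $\|b\|_\infty\le2/K$, so the covariance matrix $\Sigma$ of $X_1$ has operator norm at most $2/K$ and trace at most $1$. Then $\E(\widehat y_3-y_3)^2=O(1/A)$. Moreover $U$ is unbiased for $\|b-q\|_2^2$, with variance
\[
\frac4{n'}(b-q)^\top\Sigma\,(b-q)+\frac{2\,\mathrm{tr}\,\Sigma^2}{n'(n'-1)}=O\Big(\frac{\|b-q\|_2^2}{nK}+\frac1{n^2K}\Big).
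\]
Thus $\E(\widehat y_2-y_2)^2=O((1+y_2)/A)$. By Chebyshev's inequality, with probability at least $0.97$ we have $|\widehat y_j-y_j|\le0.01(1+y_j)$ for all three $j$. The resulting estimate of $\Gamma(b)$ then has error at most $0.03$.

To estimate $f_{z,w}(\bp)$, let $I$ list the $K$ most frequent symbols, in order, in a first sample of size $n'$. Use a second sample to estimate $\Gamma(\bp_I)$ as above. It remains to check that $\Gamma(\bp_I)=f_{z,w}(\bp)$ with probability at least $0.99$.

If $\Gamma(\bp_I)>0$, then $\|\bp_I-q\|_\infty<g$, so $\bp_I$ is strictly decreasing and equals $\bp^*$. Hence $f_{z,w}(\bp)=0$ implies $\Gamma(\bp_I)=0$ for every $I$. If instead $f_{z,w}(\bp)>0$, apply \eqref{eq:bern} to the first sample with $b=\bp^*$. The empirical vector is within $2g$ of $q$ in each coordinate. It is therefore strictly decreasing, and $\bp_I=\bp^*$.
\end{proof}

\begin{lemma}\label{lem:guess}
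Let $z$ be uniformly random. Suppose a randomized procedure receives $m$ samples from $q^z$ and outputs at most $e^{K/50}$ vectors in $\R^{K+1}$. The probability that some output $b$ satisfies $\|b-q^z\|_2^2\le1/(800m)$ is at most $e^{-K/70}$.
\end{lemma}

\begin{proof}
From a vector $b$, guess $z_i$ as the sign of $b_{2i-1}-q^0_{2i-1}$, breaking ties in a fixed way. Each wrong guess contributes at least $\zeta^2$ to $\|b-q^z\|_2^2$. As $1/(800m)=\zeta^2K/8$, a successful $b$ makes at most $K/8$ wrong guesses out of $K/2$.

Suppose first that the samples are drawn from $q^0$ instead. The outputs are then independent of $z$. By Hoeffding's inequality and a union bound, the success probability is at most $e^{K/50-K/16}$. Since $q^0_i\ge3/(4K)$ for $i\le K$, the likelihood ratio of the true experiment with respect to this one has second moment at most
\[
\max_z\big(1+\chi^2(q^z\|q^0)\big)^m\le\exp\big(4m\zeta^2K^2/3\big)=e^{K/75}.
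\]
By Cauchy--Schwarz, the true success probability is at most $e^{(1/50-1/16+1/75)K/2}\le e^{-K/70}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An estimator can ignore extra samples, so in each part it suffices to treat one sample size of the stated order. The sizes chosen below are at least $n$ when $K$ is large.

For part~1, take $m=\lfloor n\sqrt K/(800A)\rfloor$ and allow $e^{K/50}$ evaluations. Fix any $w$. Choose $z$ uniformly, let $\bp=q^z$, and let $f=\pm f_{z,w}$ with an independent uniform sign. Lemma~\ref{lem:easy} gives $(f,1/10)\in\cF_n$.

Run the estimator with every evaluation answered by $0$. Its queries and its output then depend only on the samples and its own randomness. A query $\bq$ with $f(\bq)\ne0$ must satisfy
\[
\|\bq^*-q^z\|_2^2<\frac{A}{n\sqrt K}\le\frac1{800m}.
\]
By Lemma~\ref{lem:guess}, this run agrees with the real run except with probability $e^{-K/70}$. Its output is independent of the uniform sign $f(\bp)\in\{\pm1\}$. So the real run has error at least $1$ with probability at least $1/2-e^{-K/70}\ge0.4$. Some fixed choice of $z$ and of the sign attains this bound.

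For part~2, take $m=\lfloor nK/(800A)\rfloor$ and apply Lemma~\ref{lem:guess} to the single vector $\hp^*$. For some $z$, with probability at least $0.9$ under $\bp=q^z$,
\[
\|\hp^*-q^z\|_2^2>\frac1{800m}\ge\frac A{nK}.
\]
On this event let $w$ be the unit vector in the direction of $\hp^*-q^z$. Then $y_3(\hp^*)>1$, so $f_{z,w}(\hp)=0$ while $f_{z,w}(\bp)=1$. By Lemma~\ref{lem:easy}, $(f_{z,w},1/10)\in\cF_n$.
\end{proof}

\end{document}
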